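\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\appendix}
   {\renewcommand{\thesection}{Appendix~\Alph{section}}
    \renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
    \setcounter{section}{0}}
\title{Magnetization and overlap of multispin Ising spin glasses\\
on the Nishimori line: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the infinite-range Ising $p$-spin glass, $p\geqslant2$, with
Gaussian couplings and a $p$-spin ferromagnetic interaction, on its
Nishimori line. Gillin, Nishimori, and Sherrington showed that the
magnetization and the overlap have the same distribution there, and
inferred that the ferromagnet is not glassy. We obtain their identity,
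at every size and temperature, from one change of sign. We then prove
that, except at a first order transition, the common distribution
tends to at most two delta functions. This proof needs no perturbation
of the Hamiltonian, no Ghirlanda--Guerra identities, and no formula
for the free energy. A supplementary calculation shows that at most
one temperature is excluded.
\end{abstract}

\section{Introduction}

A ferromagnet with frustrated random couplings may order in a simple
way, or may do so while remaining glassy. The two cases are told apart
by the distribution $P_q$ of the overlap between two replicas. The
question is of particular interest on the Nishimori
line\cite{nish,book}, where the Gibbs measure describes the optimal
decoding of an error-correcting code\cite{sourlas,iba}. For the Ising
$p$-spin glass, Gillin, Nishimori, and Sherrington\cite{gns} proved
that on this line $P_q$ equals the distribution $P_m$ of the
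magnetization; see also \cite{ns}. They took it as known that $P_m$
has only two peaks, and concluded that the ferromagnet is not glassy.

The purpose of this paper is to prove both steps with as little
apparatus as possible. The identity comes from a cancellation. The
Boltzmann factor of a replica $\tau$ removes the ferromagnetic bias
from exactly those bonds whose spin product in $\tau$ is negative.
These bonds can then be reversed at no cost, and reversing them turns
a magnetization into an overlap. The same substitution underlies the
calculation in \cite{gns}, and the modern derivation from Bayes'
rule\cite{iba,lmlkz} is also brief. For the identity alone we
therefore claim economy and not a new idea: no planted configuration
or posterior distribution is introduced, and none has to be gauged
away afterwards.

The larger saving is in the second step. The usual convexity argument
makes the magnetization self-averaging for almost every ferromagnetic
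bias at fixed temperature, and so does not by itself apply on a
prescribed curve. Concentration estimates on the line were obtained by
Korada and Macris\cite{km}. Lesieur et al.\cite{lmlkz} found the
limit at almost every temperature, after computing the free energy by
a pinning perturbation, an interpolation, and a cavity argument. Itoi
and Sakamoto\cite{is} proved self-averaging for almost all parameters
from bounds on truncated correlations of up to fourth order and the
Ghirlanda--Guerra identities. In the inference literature\cite{bm,ci},
the overlap is compared with a derivative of the Hamiltonian through a
series of integrations by parts and replica identities. We replace
these concentration arguments by the observation that the logarithm of
the ratio of two nearby Gibbs measures on the line is a multiple of
the order parameter, plus terms whose fluctuations are known to be
small. The thermodynamic limit then follows from Jensen's inequality,
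for odd and even $p$ alike.

In \S\ref{sect:gen} we state three properties of a general system on
the Nishimori line. In \S\ref{sect:res} we give the results for the
$p$-spin glass, and in \S\ref{sect:lim} we take the thermodynamic
limit. After some concluding remarks, \ref{app:proofs} proves the
three properties and \ref{app:one} shows that there is only one
transition.

\section{General systems on the Nishimori line\label{sect:gen}}

We take $N$ Ising spins, call any non-empty set $I$ of sites a bond,
and write $\sigma_I=\prod_{i\in I}\sigma_i$. The Gibbs measure is
\begin{gather}
\mu_K(\sigma)=\frac1{Z(K)}\exp\sum_I K_I\sigma_I\,,
\end{gather}
where the $K_I$ are independent Gaussian variables. The Nishimori
condition is that the mean and the variance of $K_I$ have a common
value $a_I\geqslant0$; absent bonds have $a_I=0$. We use $\E$ for the
average over $K$ and $\langle\cdot\rangle$ for the thermal average
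over independent replicas $\sigma$ and $\tau$, and set
\[
\overline Y=\E\langle Y\rangle,\qquad
D(Y)=\E\langle|Y-\overline Y|\rangle .
\]

The first property is that, for every bounded measurable function
$\varphi$,
\begin{gather}
\E\langle\varphi(\sigma)\rangle=\E\langle\varphi(\sigma\tau)\rangle,
\label{same}
\end{gather}
where $(\sigma\tau)_i=\sigma_i\tau_i$. In particular
$\overline{\sigma_I}=\E\langle\sigma_I\rangle^2\geqslant0$.

The second property is that
\begin{gather}
\Phi(a)=\E\ln Z-\frac12\sum_Ia_I
\quad\text{is convex in $a$, with}\quad
\frac{\partial\Phi}{\partial a_I}=\frac12\,\overline{\sigma_I}\,.
\label{convex}
\end{gather}
This is known. The second derivatives were found by Morita, Nishimori,
and Contucci\cite{mnc}, and the convexity appears in
\cite{pp,cmx,oo}.

The third property bounds the fluctuation of an order parameter by its
response. For a set $B$ of bonds, let
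\[
A=\sum_Ia_I\,,\qquad A_B=\sum_{I\in B}a_I>0\,,\qquad
u=\frac1{A_B}\sum_{I\in B}a_I\sigma_I\,.
\]
Given $\epsilon>0$, let $\overline u'$ be the mean of $u$ in the system
where each $a_I$ with $I\in B$ is multiplied by $(1+\epsilon)^2$. Then
\begin{gather}
D(u)\leqslant2(\overline u'-\overline u)+2\epsilon
+\frac{1+2\sqrt A}{\epsilon A_B}\,.
\label{fluct}
\end{gather}
All three properties are proved in \ref{app:proofs}.

\section{Results for the Ising $p$-spin glass\label{sect:res}}

We fix $p\geqslant2$ and $J>0$. For $N\geqslant p$, the Hamiltonian of
\cite{gns} with $p$-spin ferromagnetism is
\begin{gather}
\Ha=\sum_{|I|=p}\left(J_I-\frac{J_0(p-1)!}{N^{p-1}}\right)\sigma_I\,,
\end{gather}
with independent centred Gaussian $J_I$ of variance $p!J^2/2N^{p-1}$.
Writing $m(\sigma)=N^{-1}\sum_i\sigma_i$, the two distributions at
inverse temperature $\beta>0$ are
\begin{gather}
P_m(y)=\E\langle\delta(y-m(\sigma))\rangle,\qquad
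P_q(y)=\E\langle\delta(y-m(\sigma\tau))\rangle .
\end{gather}
On the Nishimori line $p\beta J^2=2J_0$, the couplings of $-\beta\Ha$
have mean and variance both equal to
\begin{gather}
a_I=\frac{\lambda\,p!}{N^{p-1}}\,,\qquad\lambda=\tfrac12\beta^2J^2 .
\label{aI}
\end{gather}
Hence \eqref{same} gives at once the main result of \cite{gns}: for
every $N$ and $\beta$,
\begin{gather}
P_m=P_q\qquad\text{if}\qquad p\beta J^2=2J_0\,.
\label{main}
\end{gather}

The second result gives the shape of this distribution. There is a
$\beta_\mathrm{c}$, depending on $p$ and $J$, with
$0<\beta_\mathrm{c}J\leqslant2\sqrt{\ln2}$, such that at every point
of the line with $\beta\neq\beta_\mathrm{c}$,
\begin{gather}
\lim_{N\to\infty}P_q(y)=
\begin{cases}
\delta(y-q)&\text{for odd $p$,}\\
\frac12\delta(y-q)+\frac12\delta(y+q)&\text{for even $p$,}
\end{cases}
\label{delta}
\end{gather}
in the sense of weak convergence. For $\beta<\beta_\mathrm{c}$ we have
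$q=0$. For $\beta>\beta_\mathrm{c}$ we have $q>0$, and
\begin{gather}
q^p\geqslant1-\frac{4\ln2}{\beta^2J^2}\,.
\label{ferro}
\end{gather}
Thus the line passes through a ferromagnetic phase for every $p$, and
is non-glassy wherever it lies inside that phase. At
$\beta_\mathrm{c}$ itself, where $q$ jumps if $p>2$, we assert only
\eqref{main}.

In \S\ref{sect:lim} we prove \eqref{delta} and \eqref{ferro} wherever
the limiting free energy is differentiable along the line. This
excludes at most countably many temperatures, and so already covers
the almost everywhere form in which \eqref{delta} is known. That only
$\beta_\mathrm{c}$ can be excluded is shown in \ref{app:one}, where $q$
is also identified with a solution of the replica symmetric equation.

\section{The thermodynamic limit\label{sect:lim}}

Let $Nf_N(\lambda)$ be the value of $\Phi$ when a total variance
$\lambda N$ is shared equally among the $p$-spin bonds. The system
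\eqref{aI} is of this form, with $\lambda$ replaced by
$\lambda_N=\lambda\,p!\binom Np/N^p\to\lambda$. We take $B$ to be the
set of all $p$-spin bonds. By \eqref{convex}, $f_N$ is convex and
$2f_N'=\overline u\in[0,1]$. Also $f_N(0)=\ln2$, and
$f_N(\lambda)\geqslant\lambda/2$ because $\ln Z\geqslant\sum_IK_I$.
Since $u$ and $m^p$ are the averages of a product of $p$ spins chosen
respectively without and with replacement,
\begin{gather}
|u-m^p|\leqslant p(p-1)/N .
\label{um}
\end{gather}

Firstly, $f_N$ converges. As in the work of Guerra and
Toninelli\cite{gt}, we compare the system with two independent ones of
sizes $N_1,N_2\geqslant p$, where $N_1+N_2=N$. The pair has total
variance $\lambda N$, so averaging its vector $a$ over all
permutations of the sites gives the vector of the undivided system.
Since $\Phi$ is convex and invariant under permutations,
\begin{gather}
Nf_N(\lambda)\leqslant N_1f_{N_1}(\lambda)+N_2f_{N_2}(\lambda).
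\end{gather}
By Fekete's lemma on subadditive sequences, $f_N$ tends to a limit
$f$, which is convex and non-decreasing.

Secondly, $m^p$ concentrates. We recall that if convex functions $f_N$
converge to $f$ and $x_N\to x>0$, then all limit points of $f_N'(x_N)$
lie between the one-sided derivatives $f'_-(x)$ and $f'_+(x)$. Suppose
that $f$ is differentiable at $\lambda>0$, and define $q\geqslant0$ by
$q^p=2f'(\lambda)$. Then $\overline u=2f_N'(\lambda_N)\to q^p$, and
\eqref{fluct} with $A=A_B=\lambda_NN$ gives
\begin{gather}
\limsup_{N\to\infty}D(u)\leqslant
4\left[f'_+\big((1+\epsilon)^2\lambda\big)-f'(\lambda)\right]+2\epsilon .
\end{gather}
The right hand side vanishes as $\epsilon\to0$, since $f'_+$ is right
continuous. With \eqref{um} we obtain
\begin{gather}
\E\langle|m^p-q^p|\rangle\to0 .
\end{gather}
For odd $p$ this says that $m\to q$ in probability. For even $p$ it
says that $|m|\to q$, and $P_m$ is symmetric under $y\to-y$. By
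\eqref{main}, this proves \eqref{delta}. Finally,
$f'(\lambda)\geqslant[f(\lambda)-f(0)]/\lambda
\geqslant\frac12-(\ln2)/\lambda$, which is \eqref{ferro}.

\section{Conclusions}

We have derived the identity $P_m=P_q$ on the Nishimori line from one
reversal of bonds, and have shown that, away from the single
transition point, the common distribution tends to at most two delta
functions. The inequality \eqref{fluct} makes no use of the infinite
range of the interactions, and applies to any lattice with independent
Gaussian couplings satisfying the Nishimori condition. We have not
considered the replica calculations of \cite{gns} for the rest of the
phase diagram, or for its triple points.

\appendix
\section{Proofs for \S\ref{sect:gen}\label{app:proofs}}

\subsection{Proof by reversal of bonds}

In this subsection we prove \eqref{same}. Fix $\tau$ and put
$K^\tau_I=K_I\tau_I$. Relabelling $\sigma\to\sigma\tau$ shows that
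$Z(K^\tau)=Z(K)$ and $\mu_{K^\tau}(\sigma)=\mu_K(\sigma\tau)$. The
density of $K$, multiplied by $\mu_K(\tau)$, is proportional to
\begin{gather}
\frac1{Z(K)}\exp\sum_{I:\,a_I>0}
\left[-\frac{K_I^2}{2a_I}+(1+\tau_I)K_I\right].
\end{gather}
This is unchanged by $K\to K^\tau$, since the only couplings which
change sign are those with $1+\tau_I=0$. Thus
$\E[\mu_K(\tau)F(K)]=\E[\mu_K(\tau)F(K^\tau)]$ for any bounded
measurable $F$, and summing over $\tau$ gives
\begin{gather}
\E F(K)=\E\sum_\tau\mu_K(\tau)F(K^\tau).
\label{rev}
\end{gather}
The choice $F(K)=\langle\varphi(\sigma)\rangle$ is \eqref{same}. This
completes the proof of \eqref{main}, which uses nothing else in the
paper.

For use below, we also take $F$ to be a function of $\sum_{I\in B}K_I$.
Then \eqref{rev} recovers the exact distribution of the
energy\cite{nish,book}: under $\E\langle\cdot\rangle$,
\begin{gather}
X=\sum_{I\in B}K_I\sigma_I
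\quad\text{is Gaussian with mean and variance $A_B$.}
\label{energy}
\end{gather}

\subsection{Proof of convexity}

In this subsection we prove \eqref{convex}. We may suppose that all
$a_I>0$, since $\Phi$ and the $\overline{\sigma_I}$ are continuous up
to the boundary. Write $\partial_I=\partial/\partial K_I$,
$x_I=\langle\sigma_I\rangle$, and
$C_{IL}=\langle\sigma_I\sigma_L\rangle-x_Ix_L$, so that
\[
\partial_I\ln Z=x_I\,,\qquad\partial_Lx_I=C_{IL}\,,\qquad
\partial_LC_{IL}=-2x_LC_{IL}\,.
\]
By the heat equation, differentiating an average with respect to $a_I$
applies $\partial_I+\frac12\partial_I^2$ inside it. Using
$\E x_I^2=\E x_I$, we find
\begin{gather}
\frac{\partial\Phi}{\partial a_I}
=\E\left[x_I-\tfrac12x_I^2\right]=\tfrac12\E x_I\,,\qquad
\frac{\partial^2\Phi}{\partial a_I\partial a_L}
=\tfrac12\E\left[(1-x_L)C_{IL}\right].
\end{gather}
Under $K\to K^\tau$ the last bracket becomes
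$(\tau_I\tau_L-\tau_Ix_L)C_{IL}$, whose thermal average over $\tau$ is
$C_{IL}^2$. By \eqref{rev}, therefore,
\begin{gather}
\frac{\partial^2\Phi}{\partial a_I\partial a_L}=\tfrac12\E\,C_{IL}^2\,.
\label{hess}
\end{gather}
The entrywise square of a covariance matrix is positive semidefinite
by the Schur product theorem, so $\Phi$ is convex.

\subsection{Proof of the fluctuation bound}

In this subsection we prove \eqref{fluct}. That convexity controls the
fluctuations of a derivative of the Hamiltonian is a standard
principle (see, for example, \cite{pan}). The point here is that
\eqref{energy} separates $u$ from the rest of that derivative without
further calculation.

Let $s=1+\epsilon$. We realize the second system by setting
$K_I'=sK_I+\epsilon sa_I$ for $I\in B$, which has mean and variance
$s^2a_I$, and $K'_I=K_I$ otherwise. Then
\begin{gather}
W=\ln\frac{\mu_{K'}(\sigma)}{\mu_K(\sigma)}
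=\epsilon sA_Bu+\epsilon X-\ln Z(K')+\ln Z(K).
\label{W}
\end{gather}
All thermal averages below are with respect to $\mu_K$. Since
$\langle e^W\rangle=1$, we have $\overline W\leqslant0$. Writing
$w_+=\max(w,0)$ and using $2w_+\leqslant e^w$,
\begin{gather}
D(W)=2\,\E\langle(W-\overline W)_+\rangle
\leqslant2\,\E\langle W_+\rangle-2\overline W\leqslant1-2\overline W .
\label{DW}
\end{gather}
The tangent inequality for $\Phi$ at the second system gives
\[
\E\ln Z(K')-\E\ln Z(K)\leqslant\tfrac12(s^2-1)A_B(1+\overline u')
\leqslant\epsilon sA_B(1+\overline u').
\]
As $\overline X=A_B$, it follows that
\begin{gather}
-\overline W\leqslant\epsilon sA_B(\overline u'-\overline u)+\epsilon^2A_B\,.
\label{meanW}
\end{gather}

It remains to bound the last three terms of \eqref{W}. By
\eqref{energy}, $D(X)\leqslant\sqrt A$. The Gaussian Poincar\'e
inequality states that
$\operatorname{Var}F(K)\leqslant\sum_Ia_I\E(\partial_IF)^2$ for smooth
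$F$. Since $|\partial_I\ln Z|\leqslant1$, it gives
$D(\ln Z(K))\leqslant\sqrt A$ and $D(\ln Z(K'))\leqslant s\sqrt A$. The
triangle inequality in \eqref{W}, with \eqref{DW} and \eqref{meanW},
now yields
\[
\epsilon sA_B\,D(u)\leqslant D(W)+2s\sqrt A
\leqslant2\epsilon sA_B(\overline u'-\overline u)+2\epsilon^2A_B+1+2s\sqrt A\,.
\]
Dividing by $\epsilon sA_B$ and using $s\geqslant1$ gives
\eqref{fluct}.

\section{Uniqueness of the transition\label{app:one}}

In this appendix we show that $f$ is differentiable except possibly at
one point. With $z$ a standard Gaussian variable and $h\geqslant0$, we
define
\begin{gather}
\psi(h)=\E\ln2\cosh(h+\sqrt h\,z)-\tfrac12h\,,\qquad
g(h)=\E\tanh(h+\sqrt h\,z),\\
\phi(\lambda,h)=\psi(h)+\tfrac12\lambda g(h)^p-\tfrac12hg(h).
\end{gather}
For a single spin, \eqref{convex} and \eqref{hess} read $\psi'=g/2$
and $g'(h)=\E\sech^4(h+\sqrt h\,z)$. Thus $g$ increases from $0$ to
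$1$, and $g(h)\leqslant h$.

\subsection{The free energy}

In this subsection we prove the known replica symmetric
formula\cite{km,lmlkz}
\begin{gather}
f(\lambda)=\sup_{h\geqslant0}\phi(\lambda,h).
\label{RS}
\end{gather}
We use the method of two tangents of Camilli, Contucci, and
Mingione\cite{ccm} (see also \cite{cmx,oo}), with \eqref{fluct}
supplying the concentration.

We add one-spin bonds with $a_{\{i\}}=h$, and call the resulting value
of $\Phi/N$ $f_N(\lambda,h)$. This function is convex, with gradient
$\frac12(\overline u,\overline m)$, where $u$ is still the average of the
$p$-spin products. At $(0,h)$ the spins are independent, so its value
is $\psi(h)$ and its gradient is $\frac12(g(h)^p,g(h))$. The tangent
plane there gives $f_N(\lambda,0)\geqslant\phi(\lambda,h)$.

Conversely, take the tangent plane at $(\lambda,\eta)$ and evaluate it
at $(0,h)$, where $h$ is chosen so that $g(h)$ equals the value of
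$\overline m\in[0,1)$ at $(\lambda,\eta)$. This gives
\begin{gather}
f_N(\lambda,0)\leqslant f_N(\lambda,\eta)\leqslant
\phi(\lambda,h)+\tfrac12\eta+\tfrac12\lambda(\overline u-\overline m^{\,p}),
\end{gather}
and $\overline u-\overline m^{\,p}\leqslant pD(m)+p(p-1)/N$ by \eqref{um}.
Now let $\epsilon=1/k$ for a positive integer $k$, and consider the
fields $\eta_j=\epsilon(1+\epsilon)^{2j}\in[\epsilon,e^2\epsilon]$ for
$j=0,\dots,k$. Since $\overline m\in[0,1]$, its increment from $\eta_j$
to $\eta_{j+1}$ is at most $\epsilon$ for some $j<k$. At
$\eta=\eta_j$, \eqref{fluct} applied to the one-spin bonds gives
$D(m)\leqslant4\epsilon+O(N^{-1/2})$ for fixed $\epsilon$ and
$\lambda$. Letting $N\to\infty$ and then $k\to\infty$ proves
\eqref{RS}.

\subsection{The maximizer}

In this subsection we show that the maximizer in \eqref{RS} is unique
whenever $f(\lambda)>\ln2$. We have
\begin{gather}
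2\,\partial_h\phi=g'(h)\left[p\lambda g(h)^{p-1}-h\right],
\label{dphi}
\end{gather}
so the supremum is attained, and only in $[0,p\lambda]$. At $h=e^t$,
\eqref{dphi} has the sign of $\ln(p\lambda)-\chi(t)$, where
$\chi(t)=t-(p-1)\ln g(e^t)$.

We claim that $\chi$ is convex. Shifting the Gaussian variable and
symmetrizing gives $g'(h)=e^{-h/2}\,\E\sech^3(\sqrt h\,z)$. Integrating
over $h=e^v$, with $|z|=e^w$, we obtain
\begin{gather}
g(e^t)=\sqrt{\frac2\pi}\iint\limits_{v\leqslant t}dv\,dw\,
\exp\left[v+w-\tfrac12e^v-\tfrac12e^{2w}-3\ln\cosh e^{w+v/2}\right].
\end{gather}
The exponent is concave, because $\ln\cosh$ is convex and increasing on
the positive axis, and the constraint $v\leqslant t$ is convex.
Pr\'ekopa's theorem\cite{prek} states that integrating a log-concave
function over some of its variables leaves a log-concave function of
the others. Hence $\ln g(e^t)$ is concave, as claimed.

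Suppose that $f(\lambda)>\ln2=\phi(\lambda,0)$, and let $h$ be any
maximizer. Then $h>0$ and $\chi(\ln h)=\ln(p\lambda)$. As $\phi$ rises
somewhere in $(0,h)$, we have $\chi<\ln(p\lambda)$ at some point to the
left of $\ln h$. By convexity, $\chi>\ln(p\lambda)$ everywhere to the
right, so there is no larger maximizer. The maximizer is therefore
unique.

By compactness, any maximizers $h_1$ at $\lambda_1$ tend to $h$ as
$\lambda_1\to\lambda$. The difference quotient of $f$ between $\lambda$
and $\lambda_1$ lies between $\frac12g(h)^p$ and $\frac12g(h_1)^p$.
Thus $f$ is differentiable at $\lambda$, and $q=g(h)>0$. By
\eqref{dphi}, $q$ satisfies the replica symmetric equation
\begin{gather}
q=\E\tanh(h+\sqrt h\,z),\qquad h=\tfrac12p\beta^2J^2q^{p-1}.
\label{sc}
\end{gather}

Finally, let $\lambda_\mathrm{c}=\frac12\beta_\mathrm{c}^2J^2$ be the
supremum of the $\lambda$ for which $f(\lambda)=\ln2$. Above
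$\lambda_\mathrm{c}$ the preceding argument applies. Below it $f$ is
constant, and $q=0$. We have $\lambda_\mathrm{c}\leqslant2\ln2$ because
$f(\lambda)\geqslant\lambda/2$, and $\lambda_\mathrm{c}\geqslant1/p$
because \eqref{dphi} is never positive for $\lambda\leqslant1/p$. If
$p>2$, then \eqref{sc} and $g(h)\leqslant h$ give
$h^{p-2}\geqslant1/(p\lambda)$, so $q$ jumps at $\beta_\mathrm{c}$. This
establishes the remaining statements of \S\ref{sect:res}.

\begin{thebibliography}{99}

\bibitem{nish} H. Nishimori, Internal energy, specific heat and
correlation function of the bond-random Ising model, Prog. Theor.
Phys. \textbf{66} (1981) 1169.

\bibitem{book} H. Nishimori, \emph{Statistical Physics of Spin Glasses
and Information Processing}, Oxford University Press (2001).

\bibitem{sourlas} N. Sourlas, Spin-glass models as error-correcting
codes, Nature \textbf{339} (1989) 693.

\bibitem{iba} Y. Iba, The Nishimori line and Bayesian statistics,
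J. Phys. A \textbf{32} (1999) 3875.

\bibitem{gns} P. Gillin, H. Nishimori, and D. Sherrington, Multispin
Ising spin glasses with ferromagnetic interactions,
arXiv:cond-mat/0103292.

\bibitem{ns} H. Nishimori and D. Sherrington, Absence of replica
symmetry breaking in a region of the phase diagram of the Ising spin
glass, AIP Conf. Proc. \textbf{553} (2001) 67.

\bibitem{lmlkz} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and
L. Zdeborov\'a, Statistical and computational phase transitions in
spiked tensor estimation, Proc. IEEE ISIT (2017), arXiv:1701.08010.

\bibitem{km} S. B. Korada and N. Macris, Exact solution of the gauge
symmetric $p$-spin glass model on a complete graph, J. Stat. Phys.
\textbf{136} (2009) 205.

\bibitem{is} C. Itoi and Y. Sakamoto, Gauge theory for mixed $p$-spin
glasses, arXiv:2306.00371.

\bibitem{bm} J. Barbier and N. Macris, The adaptive interpolation
method for proving replica formulas. Applications to the Curie--Weiss
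and Wigner spike models, arXiv:1901.06516.

\bibitem{ci} H.-B. Chen and V. Issa, Differentiability and overlap
concentration in optimal Bayesian inference, arXiv:2501.08786.

\bibitem{mnc} S. Morita, H. Nishimori, and P. Contucci, Griffiths
inequalities for the Gaussian spin glass, J. Phys. A \textbf{37}
(2004) L203.

\bibitem{pp} M. Payar\'o and D. P. Palomar, Hessian and concavity of
mutual information, differential entropy, and entropy power in linear
vector Gaussian channels, IEEE Trans. Inf. Theory \textbf{55} (2009)
3613.

\bibitem{cmx} H.-B. Chen, J.-C. Mourrat, and J. Xia, Statistical
inference of finite-rank tensors, Ann. H. Lebesgue \textbf{5} (2022)
1161.

\bibitem{oo} M. Okuyama and M. Ohzeki, Gibbs--Bogoliubov inequality on
Nishimori line, arXiv:2208.12311.

\bibitem{gt} F. Guerra and F. L. Toninelli, The thermodynamic limit in
mean field spin glass models, Commun. Math. Phys. \textbf{230} (2002)
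71.

\bibitem{pan} D. Panchenko, The Ghirlanda--Guerra identities for mixed
$p$-spin model, arXiv:1002.2190.

\bibitem{ccm} F. Camilli, P. Contucci, and E. Mingione, Interpolation
is all you need: mean-field spin-glasses beyond convexity,
arXiv:2612.24240, Appendix B.

\bibitem{prek} A. Pr\'ekopa, On logarithmic concave measures and
functions, Acta Sci. Math. (Szeged) \textbf{34} (1973) 335.

\end{thebibliography}
\end{document}
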